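\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\cd}{cd}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\trdeg}{trdeg}
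\DeclareMathOperator{\lct}{lct}

\title{The learning coefficient of deep tanh neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When a neural network is wider than its target, every parameter that fits the target is singular. The role of the dimension is then played by the learning coefficient $\lambda$, or real log canonical threshold. We compute $\lambda$ for tanh networks with any number $L\ge2$ of hidden layers. For almost every target network and every sufficiently large width $n$, we prove that $2\lambda$ equals the number of parameters of the target plus the minimum of an explicit piecewise linear function. For every nonconstant target, $\lambda$ has order $n^{\rho/(\rho+1)}$, where $\rho$ is the input dimension plus the ranks over $\Q$ of the rows of the first $L-1$ weight matrices of the target. Finally, we obtain a closed formula for tapered networks of moderate width.

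\bigskip\noindent
\textsc{Keywords.} Deep neural networks, Neuromanifold, Singular learning theory, Log canonical threshold, Jet schemes

\smallskip\noindent
\textsc{MSC 2020.} 68T07 (primary); 14B05, 14E18, 62F15 (secondary)
\end{abstract}
\maketitle

\section{Introduction and main result}

Bioli, Gonnella, Marcati and Pichi \cite{BGMP} proved that shallow tanh networks without redundant neurons form a manifold, whose dimension is the number of parameters. Their theorem leaves out two features of the networks used in practice: depth and redundancy. If a network is wider than its target, every exact fit has redundant neurons, and the parametrization is singular there. The dimension must then be replaced by the \emph{learning coefficient} $\lambda$ \cite{Wat}: the parameters that fit the target up to an error $\eps$ have volume $\eps^{2\lambda+o(1)}$. In this paper, we compute $\lambda$ for deep tanh networks.

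Theorem~\ref{thm:main} gives the exact value for almost every target, at any depth and for all large widths $n$. Theorem~\ref{thm:growth} gives the order of growth for every nonconstant target. The number of parameters is quadratic in $n$, whereas $\lambda$ is sublinear, with an exponent that depends on the arithmetic of the target's weights. Theorem~\ref{thm:tapered} gives the exact value for tapered networks of moderate width.

The main work is the lower bound on $\lambda$, which we prove by bounding the dimension of the set of truncated power series that solve $u_\theta=f$. There are three steps. (i) Ax's theorem on exponentials lets us treat the target's neurons as independent variables, and splits the equation into one system per layer. (ii) We show that the dimension of each system is controlled by a single lattice, which records the size of the signals entering the redundant neurons. (iii) We follow these lattices through the network and show that it never pays to shrink or amplify a signal after it has entered the redundant part.

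\subsection{Main result}
Fix $d,d'\ge1$, $L\ge2$, and a bounded open set $\emptyset\ne\Omega\subset\R^d$.

\begin{definition}
A \emph{tanh network} with widths $n_0=d,n_1,\dots,n_L,n_{L+1}=d'$ is the function $u_\theta=z_{L+1}$ given by
\[
y_0(x)=x,\qquad z_l=W_ly_{l-1}+b_l,\qquad y_l=\tanh z_l ,
\]
where $W_l\in\R^{n_l\times n_{l-1}}$, $b_l\in\R^{n_l}$ and $\theta=(W_l,b_l)_{l=1}^{L+1}\in\R^N$. It is \emph{irreducible} if, for $1\le l\le L$, no row of $W_l$ vanishes, no two rows of $(W_l,b_l)$ agree up to sign, and no column of $W_{l+1}$ vanishes.
\end{definition}

By deleting and merging neurons, every nonconstant network can be made irreducible. We fix an irreducible \emph{target} $f$ with widths $1\le r_l\le n_l$, where $r_0=d$ and $r_{L+1}=d'$, and mark its parameters and neurons with a star. We write
\[
h_l=n_l-r_l,\qquad N^*=\sum_{l=1}^{L+1}r_l(r_{l-1}+1).
\]

\begin{definition}
Let $\Theta\subset\R^N$ be a closed ball whose interior contains the parameters of $f$, padded with zeros. The \emph{learning coefficient} $\lambda$ is defined by
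\[
2\lambda=\sup\Big\{s:\int_\Theta\|u_\theta-f\|_{\mathrm L^2(\Omega)}^{-s}\,d\theta<\infty\Big\}.
\]
\end{definition}

\begin{definition}
Let $q_0=d$ and, for $1\le l<L$, let $q_l$ be the dimension of the $\Q$-vector space spanned by the rows of $W_l^*$. The target is \emph{generic} if $q_l=r_l$ for all $l<L$. Put
\[
\rho_l=q_0+\dots+q_{l-1},\qquad \rho=\rho_L,\qquad I_l=\{\rho_{l-1}+1,\dots,\rho_l\},
\]
with $\rho_0=0$.
\end{definition}

Nongeneric targets lie in countably many proper linear subspaces, so almost every target is generic. For a vector $t\in(0,\infty)^R$ of any length $R$, let
\[
|t|=\sum_jt_j,\qquad \spr(t)=\sum_{i<j}|t_i-t_j|,\qquad S(t)=\sum_{0\ne\alpha\in\N^R}(1-\alpha\cdot t)_+ .
\]
For $t\in(0,\infty)^\rho$, write $t_{I_l}=(t_j)_{j\in I_l}$ and $t_{\le l}=(t_1,\dots,t_{\rho_l})$, and define
\begin{equation}\label{eq:Psi}
\Psi_n(t)=\sum_{l=1}^L\Big[(n-r_l)\,|t_{I_l}|-\spr(t_{I_l})+r_{l+1}\,S(t_{\le l})\Big].
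\end{equation}

\begin{theorem}[Wide networks]\label{thm:main}
There is $\bar n$, depending only on $r_0,\dots,r_{L+1}$, such that for every generic target and $n_1=\dots=n_L=n\ge\bar n$,
\[
2\lambda=N^*+\min_{t\in(0,\infty)^\rho}\Psi_n(t).
\]
Here $\rho=d+r_1+\dots+r_{L-1}$. As $n\to\infty$,
\[
\lambda\sim\frac{\rho+1}{2}\Big(\frac{d'}{(\rho+1)!}\Big)^{1/(\rho+1)}n^{\rho/(\rho+1)} .
\]
\end{theorem}

\begin{theorem}[Growth for every target]\label{thm:growth}
For every irreducible target there are constants $c,C>0$ such that, for all widths $n_l\ge r_l$,
\[
c\,\Big(\min_{1\le l\le L} n_l\Big)^{\rho/(\rho+1)}\le\lambda\le C\,\Big(\max_{1\le l\le L} n_l\Big)^{\rho/(\rho+1)} .
\]
\end{theorem}

\begin{theorem}[Tapered networks]\label{thm:tapered}
If the target is generic and $h_l+r_{l+1}\le r_{l-1}+1$ for $1\le l\le L$, then
\[
2\lambda=N^*+\sum_{l=1}^Lh_l\,r_{l+1}.
\]
\end{theorem}

\begin{remark}
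Let $f(x)=\tanh(\tanh x+\tanh\gamma x)$ with $\gamma>1$, and take two hidden layers of width $n$. Then $\lambda$ has order $n^{3/4}$ if $\gamma$ is irrational, and order $n^{2/3}$ if $\gamma$ is rational. For a generic target with widths $(784,300,100,10)$, Theorem~\ref{thm:tapered} covers all $n_1\le985$ and $n_2\le391$.
\end{remark}

\begin{remark}
Consider regression with Gaussian noise, inputs uniform on $\Omega$, and a smooth positive prior on $\Theta$. By \cite[Chapter~6]{Wat}, the expected Bayes generalization error with $p$ samples is $\lambda/p+o(1/p)$, so the theorems determine its leading term. They also hold for the logistic sigmoid, whose networks are tanh networks after a linear change of parameters.
\end{remark}

\subsection{Related work and context}
The regular points of tanh networks are well understood. Identifiability at any depth is proved in \cite{Fef,VB}, full rank of the differential in \cite{GT}, and the manifold property of shallow networks in \cite{BGMP}. The influence of the singular points on learning is described in \cite{APO,Wat}.

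Exact learning coefficients are known for linear networks, with one hidden layer \cite{AW} and at any depth \cite{Aoy24,LR}. For tanh networks with one hidden layer, Aoyagi obtained exact values for scalar input or few neurons, and upper bounds in general \cite{Aoy09,Aoy19}. Kurumadani \cite{Kur} extends the upper bounds to other analytic activations. Polynomial networks are studied in \cite{Gra}, and \cite{NW} gives an upper bound for deep ReLU networks. We know of no earlier exact value, or sharp order of growth, for overparametrized deep networks with a smooth nonpolynomial activation.

Several ideas come from earlier work. Shrinking the incoming weights of redundant neurons and counting Taylor coefficients is the mechanism behind the upper bounds of \cite{Aoy09,Aoy19,Kur}. The term $\spr$ reflects the low-rank effect found in \cite{AW}. We group neurons into clusters as in \cite{BGMP}, and use the linear independence result stated there. Computing thresholds from jets is Musta\c t\u a's method \cite{Mus}. Lemma~\ref{lem:two} is related to the inequality between multiplicity and threshold in \cite{dFEM}, and the differentiation of a moving vanishing condition in Proposition~\ref{prop:layer} is in the spirit of Terracini's lemma.

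\subsection{Structure of the paper}
Section~\ref{sec:upper} proves the upper bounds and studies $\Psi_n$. Section~\ref{sec:layer} proves the estimate for one layer. Section~\ref{sec:deep} splits a deep network into layers and proves the three theorems. An independence lemma is proved in Appendix~\ref{sec:indep}.

\subsection{Notation}
We write $\N=\{0,1,\dots\}$, $s_+=\max(s,0)$, and $[T^\alpha]g$ for the coefficient of $T^\alpha$ in a power series $g$. Restricting the sum defining $S$ to $|\alpha|\le k$ gives a function $S_k$ on $[0,\infty)^R$. Replacing $S$ by $S_k$ in \eqref{eq:Psi} gives $\Psi_{n,k}$. Put
\[
D_{k,R}=\binom{k+R}{R},\qquad c_{k,R}=\sum_{\alpha\in\N^R,\ |\alpha|\le k}\alpha_1=\sum_{j\ge1}D_{k-j,R}=\frac{k}{R+1}\,D_{k,R},
\]
where $D_{j,R}=0$ for $j<0$. For modules $B\subset B'$, the length of $B'/B$ is denoted by $[B':B]$.

\section{The volume of redundant parameters}\label{sec:upper}

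If the set where $\|u_\theta-f\|=O(\eps)$ has measure at least $c\eps^s$ for all small $\eps$, then $2\lambda\le s$. We construct three such sets.

\begin{proposition}\label{prop:upper}
The following bounds hold.
\begin{enumerate}[(i)]
\item $2\lambda\le N^*+\sum_lh_lr_{l+1}$.
\item If the target is generic and $n_l=n\ge r_l+r_{l-1}$ for $1\le l\le L$, then $2\lambda\le N^*+\Psi_n(t)$ for every $t\in(0,\infty)^\rho$.
\item $\lambda\le C(\max_{1\le l\le L}n_l)^{\rho/(\rho+1)}$, with $C$ depending only on $f$.
\end{enumerate}
\end{proposition}

\begin{proof}
Constants in volume and error estimates may depend on everything except $\eps$. In each layer, call the first $r_l$ neurons \emph{main} and the others \emph{redundant}. The redundant neurons of layer $l$ have biases $\tilde b_l$, weights $U_l$ from the main neurons below, weights $\tilde W_l$ from the redundant neurons below, and weights $A_l\in\R^{r_{l+1}\times h_l}$ into the main neurons above. We keep all these in a small fixed cube around $0$. Define
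\[
\tilde y_l=\tanh(U_ly^*_{l-1}+\tilde W_l\tilde y_{l-1}+\tilde b_l),
\]
where $\tilde y_0$ is empty.

Suppose that each $A_l\tilde y_l$ is within $O(\eps)$ of a constant vector on $\Omega$. Subtract this vector from $b_{l+1}^*$, and let the $N^*$ main parameters vary within $\eps$ of the resulting values. By induction on $l$, the neurons of layer $l$ are within $O(\eps)$ of $(y_l^*,\tilde y_l)$, and $u_\theta=f+O(\eps)$. The main parameters contribute a factor $\eps^{N^*}$ to the volume. Taking $A_l=O(\eps)$ proves (i).

For the other parts we use the pigeonhole principle. Given finitely many bounded vectors $\phi_j$ and numbers $0<\eps_j\le1$, the vectors $a$ in a fixed cube around $0$ with $|a\cdot\phi_j|\le\eps_j$ for all $j$ have measure at least $c\prod_j\eps_j$. Indeed, partition the half-size cube according to the integer parts of $a\cdot\phi_j/\eps_j$, and translate the largest piece so that it contains $0$.

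\emph{Proof of (ii).} Since $\Psi_n$ is symmetric within each $I_l$, we may assume that $t$ increases along $I_l$. Take
\[
U_l=V_l\operatorname{diag}(\eps^{t_j})_{j\in I_l}\,G_l,
\]
where $V_l$ has orthogonal columns with lengths in $[1,2]$, and $G_l$ is upper unitriangular with entries in $[-1,1]$. Given the preceding columns, the column of $U_l$ with index $j$ ranges over a set of measure at least $c\,\eps^{h_lt_j}\prod_{i\in I_l,\,i<j}\eps^{t_i-t_j}$. These matrices therefore have measure at least $c\,\eps^{h_l|t_{I_l}|-\spr(t_{I_l})}$.

For $j\in I_l$, let $\xi_j$ be $\eps^{t_j}$ times the corresponding entry of $G_ly^*_{l-1}$. Then $\tilde y_l$ is a smooth function of $\xi_1,\dots,\xi_{\rho_l}$, with derivatives bounded independently of $\eps$. Taylor's formula gives
\[
\tilde y_l=\sum_{\alpha\cdot t_{\le l}<1}\phi_\alpha\xi^\alpha+O(\eps),
\]
with bounded $\phi_\alpha\in\R^{h_l}$. It suffices that every row $a$ of $A_l$ satisfy $|a\cdot\phi_\alpha|\le\eps^{1-\alpha\cdot t_{\le l}}$ for the nonzero $\alpha$ in this sum. Each row contributes a factor $c\,\eps^{S(t_{\le l})}$, and (ii) follows.

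\emph{Proof of (iii).} The entries of $y_l^*$ are algebraic functions of $q_l$ exponentials. Hence $y_0^*,\dots,y^*_{L-1}$ generate an algebra of transcendence degree at most $\rho$, and their polynomials of degree less than $k$ span a space of dimension at most $C_fk^\rho$. Take all entries of $U_l$ of size at most $\eps^{1/k}$. Up to $O(\eps)$, the entries of $\tilde y_l$ are bounded elements of this space. The pigeonhole principle gives
\[
2\lambda\le N^*+\sum_l\big(h_lr_{l-1}/k+C_fr_{l+1}k^\rho\big).
\]
Choose $k=\lceil(\max_ln_l)^{1/(\rho+1)}\rceil$.
\end{proof}

The lower bound will use Taylor coefficients only up to a degree $k$. The next lemma chooses this degree.

\begin{lemma}\label{lem:trunc}
There are integers $k=k(n)\to\infty$ such that, for all large $n$:
\begin{enumerate}[(i)]
\item $c_{k,\rho_l}=o(n)$ for $l<L$, and $n-r_l\ge(1-\frac1{4\rho_l})\,r_{l+1}c_{k,\rho_l}$ for $l\le L$;
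\item $\displaystyle\min_{[0,\infty)^\rho}\Psi_{n,k}=\min_{(0,\infty)^\rho}\Psi_n\sim(\rho+1)\,n\sigma_n$, where $\sigma_n=\big(\frac{d'}{(\rho+1)!\,n}\big)^{1/(\rho+1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\delta>0$ with $(1+\delta)^{\rho+1}(1-\frac1{4\rho})<1$, and let $k=\lceil(1+\delta)/\sigma_n\rceil$. Then $d'c_{k,\rho}\sim(1+\delta)^{\rho+1}n$. Since $\rho_l<\rho$ for $l<L$, part (i) follows.

By convergence of Riemann sums, $\Psi_{n,k}(\sigma_ns)/(n\sigma_n)$ tends, locally uniformly on $[0,\infty)^\rho$, to the convex function
\[
\psi(s)=|s|+(\rho+1)!\int_{\xi\ge0,\ |\xi|\le1+\delta}(1-\xi\cdot s)_+\,d\xi .
\]
Near $\mathbf 1=(1,\dots,1)$ we have $\psi(s)=|s|+1/(s_1\cdots s_\rho)$. Thus $\mathbf 1$ is a strict local minimizer, with value $\rho+1$, and by convexity it is the only global minimizer. Since $\Psi_{n,k}(t)\ge(n-C)|t|$, the rescaled minimizers are bounded, so they converge to $\mathbf 1$. For large $n$, every minimizer $t$ therefore has $kt_j\ge1$ for all $j$, which gives $\Psi_{n,k}(t)=\Psi_n(t)$. As $\Psi_{n,k}\le\Psi_n$ everywhere, (ii) follows.
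\end{proof}

\section{The estimate for one layer}\label{sec:layer}

This section is algebraic. A formal variable $\pi$ measures small quantities, with $\pi^m$ in the role of $\eps$, and lattices take the place of the boxes used in Section~\ref{sec:upper}.

\subsection{Jets and lattices}
Fix an algebraically closed field $\bbU$ of infinite transcendence degree over $\C$. In this section a \emph{field} is an algebraically closed subfield of $\bbU$ of finite transcendence degree over $\C$. Put $O=\bbU[[\pi]]$, $O_E=E[[\pi]]$ and $O_m=O/\pi^mO$. We write $\ord$ for the order in $\pi$, and a bar for reduction modulo $\pi$. Derivations of fields act coefficientwise on series, so they never decrease $\ord$.

For $\xi\in O_m^p$, let $E(\xi)$ be the smallest field containing $E$ and the coefficients of $\xi$. The \emph{codimension} of $\xi$ over $E$ is
\[
\cd(\xi|E)=mp-\trdeg(E(\xi)/E).
\]
For $E\subset E'$ we have
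\begin{equation}\label{eq:chain}
\begin{gathered}
\cd(\xi,\xi'|E)=\cd(\xi|E)+\cd(\xi'|E(\xi)),\\
0\le\cd(\xi|E')-\cd(\xi|E)\le\trdeg(E'/E).
\end{gathered}
\end{equation}
As $\partial$ runs over the derivations of $E(\xi)$ over $E$, the vectors $\partial\xi$ span a subspace of codimension $\cd(\xi|E)$. The submodule they generate thus has colength at most $\cd(\xi|E)$.

A \emph{lattice} is a submodule $B\subset O^R$ of finite colength. Its \emph{type} is the sequence $\tau_1\ge\dots\ge\tau_R$ with $O^R/B\cong\bigoplus_jO/\pi^{\tau_j}O$. It is \emph{defined over} $E$ if it has a basis in $O_E^R$. Since $B$ corresponds to a linear subspace of some $O_e^R$, there is a smallest field $E(B)\supset E$ over which it is defined. We put $\mu(B|E)=\trdeg(E(B)/E)$.

\begin{lemma}\label{lem:moduli}
Let $B\subset O^R$ have type $\tau$.
\begin{enumerate}[(i)]
\item $\mu(B|E)\le\spr(\tau)\le(R-1)|\tau|$. If $B\subset B'$ and one of the two lattices is defined over $E$, then the other has $\mu(\,\cdot\,|E)\le R[B':B]$.
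\item Suppose that $B\subset\Lambda\oplus O^q$, where $\Lambda\subset O^{R-q}$ is defined over $E$ and has type $\sigma$. Then $\sigma_j\le\tau_j$ for $j\le R-q$, and
\[
\mu(B|E)\le\spr(\tau_{R-q+1},\dots,\tau_R)+R\sum_{j\le R-q}(\tau_j-\sigma_j).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For large $e$, the lattices of type $\tau$ form one orbit of $\mathrm{GL}_R(O_e)$. The stabilizer of the diagonal lattice is given by $\ord g_{ij}\ge\tau_i-\tau_j$, so the orbit has dimension $\spr(\tau)$. The second assertion of (i) follows by a change of basis, after passing to dual lattices if necessary.

For (ii), the module $O^{R-q}/\Lambda$ is a quotient of $O^R/B$, so $\sigma_j\le\tau_j$. Let $B''$ be the projection of $B$ to $O^q$, and let $\tau''$ be its type. The module $O^q/B''$ is the quotient of $O^R/B$ by a submodule with $R-q$ generators, so $\tau''_j\ge\tau_{R-q+j}$. Counting lengths gives
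\[
[\Lambda\oplus B'':B]+\sum_{j\le q}(\tau_j''-\tau_{R-q+j})=\sum_{j\le R-q}(\tau_j-\sigma_j).
\]
By (i), $\mu(B|E)\le\spr(\tau'')+R[\Lambda\oplus B'':B]$. This proves the claim, since $\spr$ is $R$-Lipschitz in each entry.
\end{proof}

\subsection{Polynomials that are small at a moving point}
The next lemma bounds how many polynomials can be small on a thin set that is not close to any hyperplane. Derivatives at one point of the set would give the constant $c_{k,R}$. Using two points gives a strictly smaller constant, and the exact formula depends on this gain.

\begin{lemma}\label{lem:two}
Let $E_1\subset E_2$ be fields and let $z\in O_{E_2}^R$, with $1,\bar z_1,\dots,\bar z_R$ linearly independent over $E_1$. Suppose that the vectors $\partial z$, for derivations $\partial$ of $E_2$ over $E_1$, generate a lattice $\cV$ of colength $\ell$. Let $\nu$ be the least integer with $\pi^\nu O^R\subset\cV$, and put
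\[
\cL=\{P\in E_1((\pi))[Z_1,\dots,Z_R]:\ \deg P\le k,\ \ord P(z)\ge-\nu\}.
\]
If $k\ge4(R+1)$, then $[\cL:O_{E_1}[Z]_{\le k}]\le(1-\frac1{4R})\,c_{k,R}\,\ell$.
\end{lemma}

\begin{proof}
Write $c=c_{k,R}$ and $D_j=D_{j,R}$.

\emph{Step 1: two independent copies.} Take two $E_1$-embeddings of $E_2$ in $\bbU$ with linearly disjoint images. They give copies $p_0,p_1$ of $z$ and $\cV_0,\cV_1$ of $\cV$. The point $\bar p_1$ lies in no proper affine subspace defined over the first copy of $E_2$, and symmetrically for $\bar p_0$. Hence $f_R=p_1-p_0$ is nonzero modulo $\pi$.

If $\nu>0$, the condition $\pi^{\nu-1}f\in\cV_i$ confines $\bar f$ to a proper subspace defined over the $i$-th copy, so $f_R$ does not satisfy it. In all cases $\cV_i\cap Of_R=\pi^\nu Of_R$. Complete $f_R$ to a basis $f_1,\dots,f_R$ of $O^R$. Then $\cV_i$ has a triangular basis
\[
g_{i,a}\in\pi^{s_{i,a}}f_a+\sum_{b>a}Of_b,\qquad s_{i,R}=\nu,\qquad\sum_as_{i,a}=\ell .
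\]
Choose $O$-linear combinations $\partial_{i,a}$ of derivations of $\bbU$ over $E_1$ with $\partial_{i,a}p_i=g_{i,a}$.

\emph{Step 2: an interpolation determinant.} Define affine functions $\xi_0,\xi_1,\zeta_a$ by
\[
Z=\xi_0p_0+\xi_1p_1+\sum_{a<R}\zeta_af_a,\qquad \xi_0+\xi_1=1 .
\]
The monomials $Q_\alpha=\xi_0^{\alpha_0}\xi_1^{\alpha_1}\zeta^{\alpha'}$, where $\alpha=(\alpha_0,\alpha_1,\alpha')$ and $|\alpha|=k$, form a basis of $O[Z]_{\le k}$. Let $i=i(\alpha)$ be $0$ if $\alpha_0\ge\alpha_1$ and $1$ otherwise, and let $\gamma=\gamma(\alpha)=(\alpha',\alpha_{1-i})\in\N^R$. For $P\in E_1((\pi))[Z]$ put
\[
\chi_\alpha(P)=\partial_{i,1}^{\gamma_1}\cdots\partial_{i,R}^{\gamma_R}\big(P(p_i)\big).
\]
By the chain rule, $\chi_\alpha$ is a differential operator at $p_i$ of order $k-\alpha_i$, with principal symbol $\prod_ag_{i,a}^{\gamma_a}$. We extend it linearly to $\bbU((\pi))[Z]$.

The polynomial $Q_{\tilde\alpha}$ vanishes to order $k-\tilde\alpha_i$ at $p_i$. So $\chi_\alpha(Q_{\tilde\alpha})=0$ if $\tilde\alpha_i<\alpha_i$, and only the symbol matters if $\tilde\alpha_i=\alpha_i$. Consequently, a nonzero entry with $\tilde\alpha\ne\alpha$ falls under one of three cases:
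\begin{itemize}
\item $\max(\tilde\alpha_0,\tilde\alpha_1)>\max(\alpha_0,\alpha_1)$;
\item the maxima agree and $i(\tilde\alpha)<i(\alpha)$;
\item the maxima and the indices agree, and $\gamma(\tilde\alpha)$ is lexicographically smaller than $\gamma(\alpha)$.
\end{itemize}
The matrix $(\chi_\alpha(Q_{\tilde\alpha}))$ is therefore triangular, and its diagonal entries have orders $\sum_a\gamma_as_{i,a}$. Each of the two classes $\{\alpha:i(\alpha)=i\}$ is invariant under permutations of the entries of $\alpha'$. Hence the determinant has order
\[
c(\ell-\nu)+\nu\sum_\alpha\min(\alpha_0,\alpha_1)=c(\ell-\nu)+\nu\sum_{j\ge1}D_{k-2j}\le c\ell-\tfrac12c\nu .
\]

\emph{Step 3: conclusion.} Each of the $D_k$ functionals $\chi_\alpha$ maps $\cL$ into $\pi^{-\nu}O$. Thus
\[
[\cL:O_{E_1}[Z]_{\le k}]\le c\ell-\tfrac12c\nu+D_k\nu .
\]
The result follows from $D_k\le c/4$ and $\nu\ge\ell/R$.
\end{proof}

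\subsection{Layer systems}

\begin{definition}\label{def:system}
Let $Y\in(O_{E_0}/\pi^m)[[T_1,\dots,T_R]]^{n'}$ with $Y(0)=0$. A \emph{layer system} over $E_0$, with input $Y$ and $M$ outputs, is a finite family of \emph{neurons}
\[
(a_i,w_i,\beta_i)\in O_m^M\times O_m^{n'}\times(\R+\pi O_m)
\]
such that
\begin{equation}\label{eq:system}
\sum_ia_i\,[T^\alpha]\,g_{i,|\alpha|}\big(\beta_i+w_i\cdot Y(T)-e_i(T)\big)=0\qquad(0\ne\alpha\in\N^R).
\end{equation}
Here each $e_i\in\C[[T]]$ vanishes at $0$, and each $g_{i,p}(s)$ is either $\tanh s$ or $s^{p+1}$. We write $J$ for the $n'\times R$ Jacobian matrix of $Y$ at $0$, and $\Gamma$ for the lattice generated by the rows of $J$ and by $\pi^mO^R$.
\end{definition}

The real zeros of $g_{i,p}^{(p)}$ are simple. For tanh, this holds because $\tanh^{(p)}=H_p(\tanh)$ with $H_{p+1}(s)=(1-s^2)H_p'(s)$, so $H_p$ has degree $p+1$ and, by Rolle's theorem, $p+1$ distinct zeros in $[-1,1]$.

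\begin{proposition}[One layer]\label{prop:layer}
Let $n'\ge R$, $k\ge4(R+1)$ and $h\ge(1-\frac1{4R})Mc_{k,R}$. Consider a layer system with at least $h$ neurons, and let $\kappa=\cd((a_i,w_i,\beta_i)_i|E_0)$. There is a lattice $B\subset\Gamma$, of type $\tau$ say, such that:
\begin{enumerate}[(i)]
\item $\kappa\ge h[\Gamma:B]$;
\item if $R\tau_1\le m$, then $\kappa\ge h[\Gamma:B]-\mu(B|E_0)+Mm\,S_k(\tau/m)$;
\item if $\Lambda\supset\pi^mO^R$ is a lattice defined over $E_0$ and $w_iJ\in\C^R+\Lambda$ for all $i$, then $B\subset\Lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $D=D_{k,R}$. The hypotheses imply $h\ge MD$.

\emph{Step 1: reduction to one neuron.} Let $\phi_{i,\alpha}$ be the coefficient of $a_i$ in \eqref{eq:system}, for $1\le|\alpha|\le k$. Let $F=(F_\alpha)$, with $F_\alpha\in O_m^M$, be a generic solution over $E_0((w_i,\beta_i)_i)$ of the transposed system
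\[
\sum_\alpha F_\alpha\phi_{i,\alpha}=0\quad\text{for all }i.
\]
By the Smith normal form, a matrix over $O_m$ and its transpose have kernels of the same codimension. Together with \eqref{eq:chain}, this gives
\[
\kappa\ge\cd(F,(w_i,\beta_i)_i|E_0)\ge\cd(F|E_0)+h\min_i\cd(w_i,\beta_i|E_0(F)).
\]
Fix a minimizing index and drop it from the notation.

After a linear change of the coordinates $w$ over $O_{E_0}$, we have $w=(v,w')$ and $wJ=vJ_1$, where the rows of $J_1$ are a basis of $\Gamma$ in $O_{E_0}^R$. Put $E=E_0(w',\beta)$, $E_1=E(F)$ and $e_0=\min(m,\ord(\beta-\bar\beta))$. Over any field, $(w',\beta)$ has codimension at least $e_0$. Applying the chain rule in \eqref{eq:chain} to $F$ and $(w',\beta)$ in both orders, we obtain
\begin{equation}\label{eq:one}
\kappa\ge he_0+\cd(F|E)+h\,\cd(v|E_1).
\end{equation}

Lift $Y,w',\beta,F$ from $O_m$ to $O$ without enlarging their fields. Do this so that the linear part of $w\cdot Y$ remains $vJ_1$ and $\ord(\beta-\bar\beta)=e_0$. Lift $v$ to a vector of polynomials of degree $m$ whose top coefficients are new independent indeterminates. Let $E_2$ be the field generated by $E_1$ and this lift, and put $x=vJ_1$. The vectors $\partial x$, for derivations of $E_2$ over $E_1$, generate a lattice $\cV_x\supset\pi^m\Gamma$ with
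\begin{equation}\label{eq:V}
[\Gamma:\cV_x]\le\cd(v|E_1).
\end{equation}

\emph{Step 2: the lattice $B$.} Write $x=x_0+Gz$, where $x_0$ and the $R\times R$ matrix $G$ have entries in $O_{E_1}$, $z\in O_{E_2}^R$, and $\ord\det G$ is maximal. The maximum exists because $\cV_x\subset GO^R$. Put $B=GO^R$.

The elements $1,\bar z_1,\dots,\bar z_R$ are linearly independent over $E_1$. Otherwise an affine change of $z$ would give $\bar z_1=0$, and we could multiply the first column of $G$ by $\pi$. It follows that if an affine function over $E_1((\pi))$ is integral at $x$, then its linear part is integral on $B$. This proves $B\subset\Gamma$ and (iii). Part (i) follows from \eqref{eq:one} and \eqref{eq:V}.

Let $E'=E(B)\subset E_1$. After an affine change of $z$, we may assume that $G$ is defined over $E'$ and that $u=G^{-1}x_0$ contains only negative powers of $\pi$. Let $\eta\ge0$ be the least integer such that the coefficients of $\pi^{-j}$ in $u$ lie in $E'$ for all $j>\eta$. Adjoining the other coefficients gives a field $E''\subset E_1$ with
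\begin{equation}\label{eq:Epp}
\cd(F|E'')\le\cd(F|E)+\mu(B|E_0)+R\eta .
\end{equation}
We use polynomial variables $X$ and $Z=G^{-1}X-u$, so that $X=x$ means $Z=z$. Let $\nu$ and $\cL$ be as in Lemma~\ref{lem:two}, which applies with $\ell=[B:\cV_x]$. Modules of polynomials below are taken over $O_{E_1}$.

\emph{Step 3: differentiating the equation.} Regard $\phi_\alpha$ as a polynomial in $X=vJ_1$, with coefficients in $E((\pi))$. Then
\[
\phi_\alpha=\frac{g_{|\alpha|}^{(|\alpha|)}(\beta)}{\alpha!}\,P_\alpha,\qquad P_\alpha=X^\alpha+\text{terms of lower degree}.
\]
The scalar factor has order at most $e_0$, by simplicity of the zeros. So the module $\cP_0$ spanned by the $\phi_\alpha$ has colength at most $De_0$ in the module $\cP$ spanned by the $P_\alpha$.

Identify $F$ with $\sum_\alpha F_\alpha\phi_\alpha\in\cP_0^M$, written in the variables $Z$. We have $\ord F(z)\ge m$. Applying derivations over $E_1$ and using the definition of $\nu$ gives $\ord\nabla F(z)\ge m-\nu$. Let $\partial$ be a derivation of $E_1$ over $E''$, extended to $E_2$. Then
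\[
(\partial F)(z)=\partial(F(z))-\nabla F(z)\,\partial z
\]
has order at least $m-\nu$. The same bound holds for the elements of $\pi^m\cP_0^M$, because each $\phi_\alpha$ is integral at $X=x$.

Let $\cT$ be generated by $\pi^m\cP_0^M$ and all the $\partial F$. It has colength at most $\cd(F|E'')$ in $\cP_0^M$, and it is contained in $(\cP\cap\pi^m\cL)^M$. With $\cS=\pi^mO_{E_1}[Z]_{\le k}$, Lemma~\ref{lem:two} now gives
\begin{equation}\label{eq:tangent}
\begin{split}
\cd(F|E'')&\ge M[\cP:\cP\cap\cS]-M[\pi^m\cL:\cS]-MDe_0\\
&\ge M[\cP:\cP\cap\cS]-h[B:\cV_x]-he_0 .
\end{split}
\end{equation}

\emph{Step 4: counting coefficients.} Filter by degree, and write $\mathrm{gr}_p$ for the module of leading forms of degree $p$. Take coordinates $X$ in which $B$ is diagonal. For $1\le p\le k$, the module $\mathrm{gr}_p\cP$ has basis $X^\alpha$ and $\mathrm{gr}_p\cS$ has basis $\pi^{m-\alpha\cdot\tau}X^\alpha$, where $|\alpha|=p$. Therefore
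\begin{equation}\label{eq:graded}
[\cP:\cP\cap\cS]=mS_k(\tau/m)+e,\qquad e=\sum_{p=1}^k\big[\mathrm{gr}_p\cP\cap\mathrm{gr}_p\cS:\mathrm{gr}_p(\cP\cap\cS)\big].
\end{equation}

We claim that $e\ge R\eta$ if $R\tau_1\le m$. We may assume $\eta>0$. For $1\le p\le R$ we have $\mathrm{gr}_p\cS\subset\mathrm{gr}_p\cP$. Thus $\pi^mO_{E_1}+(\cP\cap\cS)_{\le R}$ has colength at most $e$ in $\cS_{\le R}$, and contains every $\pi^{m+e}Z_j^R$. Let $\chi$ be the linear functional with $\chi(1)=1$ and $\chi(P_\alpha)=0$, which is defined over $E((\pi))$. We obtain $\ord\chi(Z_j^R)\ge-e$.

On the other hand, $\chi(Z_j^R)=\pm Q(u_j)$ for a monic polynomial $Q$ of degree $R$ over $E'((\pi))$. Choose $j$ so that the coefficient of $\pi^{-\eta}$ in $u_j$ is not in $E'$. Each root of $Q$ is a Puiseux series over $E'$, so its difference from $u_j$ has order at most $-\eta$. Hence $\ord Q(u_j)\le-R\eta$, which proves the claim.

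Combining the claim with \eqref{eq:one}--\eqref{eq:graded} proves (ii).
\end{proof}

\section{Proof of the main theorems}\label{sec:deep}

\subsection{From integrals to jets}
Let $\theta_0\in\R^N$ satisfy $u_{\theta_0}=f$. Any $\theta\in\theta_0+\pi O_m^N$ can be substituted in the Taylor series of $\theta\mapsto u_\theta$ at $\theta_0$. The result is a finite combination of analytic functions of $x$ with coefficients in $O_m$. We call $\theta$ a \emph{solution jet} if $u_\theta=f$.

\begin{lemma}\label{lem:jets}
If $\cd(\theta|\C)\ge ms$ for all $\theta_0$, all $m\ge1$ and all solution jets $\theta$, then $2\lambda\ge s$.
\end{lemma}

\begin{proof}
We use three standard facts on the complex log canonical threshold.
\begin{enumerate}[(a)]
\item For a polynomial ideal, $\lct$ is the infimum over $m$ of $1/m$ times the codimension of its set of zeros in $(\C[\pi]/\pi^m)^N$ \cite{Mus}.
\item For ideals of analytic germs, $\lct(\mathfrak a+\mathfrak b)\le\lct(\mathfrak a)+\lct(\mathfrak b)$ \cite[Theorem~2.9]{DK}.
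\item If $\mathfrak a$ is generated by real germs $g_j$ and $s'<\lct(\mathfrak a)$, then $(\sum_jg_j^2)^{-s'/2}$ is locally integrable on $\R^N$. This follows from resolution of singularities; see \cite{Sai}.
\end{enumerate}
Let $\mathfrak a$ be the ideal of germs at $\theta_0$ generated by the functions $\langle u_\theta-f,\varphi\rangle$, for $\varphi\in\mathrm L^2(\Omega,\R^{d'})$, and let $\mathfrak m$ be the maximal ideal. The ideal $\mathfrak a+\mathfrak m^p$ is generated by polynomials, and its zeros in $O_m^N$ are solution jets. By (a) and (b), $s\le\lct(\mathfrak a)+N/p$ for every $p$.

Finitely many of the functions $\langle u_\theta-f,\varphi\rangle$ generate $\mathfrak a$, and each is $O(\|u_\theta-f\|)$. By (c), $\|u_\theta-f\|^{-s'}$ is integrable near $\theta_0$ for $0<s'<s$. Compactness of $\Theta$ finishes the proof.
\end{proof}

\subsection{Splitting the network into layers}
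For a network with real parameters, let $\cA_l$ be the $\C$-algebra of functions generated by the entries of $y_0,\dots,y_l$. Let $\cK_l$ be its field of fractions.

\begin{lemma}[Independence across layers]\label{lem:indep}
For every real network and $1\le l\le L$, the following hold.
\begin{enumerate}[(i)]
\item If rational combinations $\zeta_1,\dots,\zeta_s$ of the entries of $z_l$ are $\Q$-linearly independent modulo constants, then $e^{\zeta_1},\dots,e^{\zeta_s}$ are algebraically independent over $\cK_{l-1}$.
\item Take nonconstant entries $z_{l,i}$ that are pairwise distinct up to sign. Then $1$ and the functions $\tanh^{(p)}(z_{l,i})$, $p\in\N$, are linearly independent over $\cK_{l-1}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{sec:indep}. By (ii) and induction on $l$, the entries of $z_l^*$ are nonconstant and distinct up to sign, and the entries of $(1,y_l^*)$ are linearly independent. In particular, for $l<L$, the entries of $z_l^*$ have rank $q_l$ over $\Q$ modulo constants.

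\begin{proposition}\label{prop:split}
Let $\theta$ be a solution jet. There are fields $\C=\bbF_0\subset\dots\subset\bbF_L$ and, for $1\le l\le L$, a layer system over $\bbF_{l-1}$ with $h_l$ neurons, $R=\rho_l$, $M=r_{l+1}$ and $n'=n_{l-1}$, with the following properties. Denote its codimension over $\bbF_{l-1}$, its Jacobian matrix and its lattice by $\kappa_l$, $J_l$ and $\Gamma_l$.
\begin{enumerate}[(i)]
\item $\cd(\theta|\C)=mN^*+\kappa_1+\dots+\kappa_L$.
\item $\Gamma_1=O^d$. For $l<L$ we have $\Gamma_{l+1}=\Lambda_l\oplus O^{q_l}$ for a lattice $\Lambda_l\subset O^{\rho_l}$, and all neurons of the $l$-th system satisfy $w_iJ_l\in\C^{\rho_l}+\Lambda_l$.
\end{enumerate}
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:indep} to the network formed by placing the target next to the network with parameters $\theta_0$. Write $z^0_l,y_l^0$ for the neurons at $\theta_0$, and $z_l,y_l$ for those at the jet $\theta$. Changing the sign of a neuron is a linear symmetry of the parameters. We may therefore assume that, within each layer, nonconstant entries of $(z_l^0,z_l^*)$ that agree up to sign are equal.

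\emph{Step 1: clusters and averaged rows.} In layer $l$, let $K_0$ be the set of $i$ for which $z_{l,i}^0$ is constant. Partition the other indices into \emph{clusters} according to the function $z^0_{l,i}$. For $1\le j\le r_l$, let $K_j$ be the cluster of $z^*_{l,j}$, a priori possibly empty. With $\delta_i=z_{l,i}-z_{l,i}^0\in\cA_{l-1}\otimes\pi O_m$, we have
\[
y_{l,i}=\sum_{p\ge0}\tanh^{(p)}(z^0_{l,i})\,\delta_i^p/p! .
\]

By descending induction we construct affine maps $A_l$, with coefficients in $O_m$, such that $A_l(y_{l-1})=z_l^*$. Let $A_{L+1}$ be the output layer of $\theta$. Suppose that $A_{l+1}(y)=\sum_ia_iy_i+s$ has been constructed. Comparing coefficients by Lemma~\ref{lem:indep}(ii), we find
\begin{equation}\label{eq:moments}
\sum_{i\in K}a_i\delta_i^p=0,\qquad\sum_{i\in K_j}a_i=(W^*_{l+1})_{\cdot j},\qquad\sum_{i\in K_0}a_iy_{l,i}+s=b^*_{l+1}
\end{equation}
for every cluster $K$, every $p\ge1$ and every $j\ge1$. For each $j$, choose $j'$ with $(W^*_{l+1})_{j'j}\ne0$, and put $\omega_i=a_{i,j'}/(W^*_{l+1})_{j'j}$ for $i\in K_j$. Then
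\begin{equation}\label{eq:average}
\sum_{i\in K_j}\omega_i=1,\qquad\sum_{i\in K_j}\omega_iz_{l,i}=z^*_{l,j},\qquad\sum_{i\in K_j}\omega_iy_{l,i}=y^*_{l,j}.
\end{equation}
Define the $j$-th row of $A_l$ as the average of the rows of $(W_l,b_l)$ in $K_j$, with weights $\omega_i$. This completes the induction. At the last step, $A_1(x)=z_1^*$ forces $A_1$ to have the constant coefficients $(W_1^*,b_1^*)$.

In each $K_j$ choose a \emph{leader} $i_j$ for which $\omega_{i_j}$ is a unit. The other $h_l$ neurons of the layer will form the $l$-th system.

\emph{Step 2: the target's neurons as coordinates.} Let $X_j$, $j\in I_1$, be the coordinates of $x$. For $1\le l<L$, let $X_j$, $j\in I_{l+1}$, be entries of $y_l^*$ whose rows in $W_l^*$ are $\Q$-independent. These entries are algebraically independent over $\cK_{l-1}$, by Lemma~\ref{lem:indep}(i). Complete the $X_j$, layer by layer, to a transcendence basis of $\cK_{L-1}$ that contains a transcendence basis of each $\cK_l$.

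At a general complex point of the variety $\operatorname{Spec}\cA_{L-1}$, this basis gives local coordinates, and none of the functions $1-(y^0_{l,i})^2$, $1\le l<L$, vanishes. Expand there in the $X_j$, keeping the other coordinates fixed. We get a homomorphism
\[
\iota:\cA_{L-1}\to\C[[T_1,\dots,T_\rho]],\qquad\iota X_j=\mathrm{const}+T_j,\qquad\iota\cA_{l-1}\subset\C[[T_1,\dots,T_{\rho_l}]],
\]
which we extend $O_m$-linearly.

\emph{Step 3: the systems.} In layer $l$, let $w_i$ be the $i$-th row of $W_l$, and put
\[
Y=\iota y_{l-1}-(\iota y_{l-1})(0),\qquad e_i=\iota z_{l,i}^0-(\iota z_{l,i}^0)(0),\qquad\gamma_i=(\iota\delta_i)(0).
\]
Thus $\iota\delta_i=\gamma_i+w_i\cdot Y-e_i$.

For $i\in K_0$, take $\beta_i=z^0_{l,i}+\gamma_i$ and $g_{i,p}=\tanh$. The last identity in \eqref{eq:moments} shows that these neurons satisfy \eqref{eq:system}.

For a cluster $K$, let $\gamma$ be $\gamma_{i_j}$ if $K=K_j$, and $0$ if $K$ has no leader. Take $\beta_i=\gamma_i-\gamma$ and $g_{i,p}(s)=s^{p+1}$. By \eqref{eq:moments}, the series $\sum_{i\in K}a_i(\iota\delta_i-\gamma)^{|\alpha|+1}$ is constant in $T$. The term of the leader vanishes to order at least $|\alpha|+1$ at $T=0$, so it does not contribute to $[T^\alpha]$. Hence the neurons of $K$ other than the leader also satisfy \eqref{eq:system}. Summing over $K_0$ and the clusters gives the $l$-th system.

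\emph{Step 4: proof of (i).} Let $\bbF_l$ be generated by the coefficients of $(W_p,b_p)_{p\le l}$ and of $A_1,\dots,A_{l+1}$. Then $\bbF_0=\C$, $\bbF_L=\C(\theta)$, and $Y$ is defined over $\bbF_{l-1}$.

We claim that the neurons $(a_i,w_i,\beta_i)$ of the $l$-th system generate $\bbF_l$ over $\bbF_{l-1}$. They determine the $a_{i_j}$ and $s$ by \eqref{eq:moments}, hence $A_{l+1}$ and the $\omega_i$. They determine $\gamma_{i_j}=-\sum_{i\in K_j}\omega_i\beta_i$, hence their own biases. Finally, the rows of the leaders can be recovered from $A_l$, because each $\omega_{i_j}$ is a unit. Part (i) now follows from
\[
N-\sum_{l=1}^Lh_l(r_{l+1}+n_{l-1}+1)=N^*.
\]

\emph{Step 5: proof of (ii).} The matrix $J_1$ is the identity. The rows of $J_{l+1}$ are the gradients of the $\iota y_{l,i}$ at $T=0$. By the last identity in \eqref{eq:average}, their span contains the coordinate vectors with indices in $I_{l+1}$. So $\Gamma_{l+1}=\Lambda_l\oplus O^{q_l}$ for some lattice $\Lambda_l$. The addition formula $y_{l,i}=(y^0_{l,i}+\tanh\delta_i)/(1+y_{l,i}^0\tanh\delta_i)$ is preserved by $\iota$, and gives
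\[
\frac{\nabla\iota y_{l,i}}{1-(\iota y_{l,i})^2}=\frac{\nabla\iota y^0_{l,i}}{1-(\iota y^0_{l,i})^2}+\nabla\iota\delta_i .
\]
At $T=0$, the left side lies in $\Gamma_{l+1}$, and the right side is $(w_iJ_l,0)$ plus a complex vector.
\end{proof}

\subsection{Wide networks}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:growth}]
Let $n=\min_{1\le l\le L}n_l$. We prove that, for every irreducible target, all large $n$ and every solution jet,
\begin{equation}\label{eq:goal}
\kappa_1+\dots+\kappa_L\ge m\min\Psi_n .
\end{equation}
By Lemma~\ref{lem:jets} and Proposition~\ref{prop:split}, this gives $2\lambda\ge N^*+\min\Psi_n$. For the remaining values of $n$, the inequalities $\kappa_l\ge0$ give $2\lambda\ge N^*$. Both theorems then follow from Proposition~\ref{prop:upper} and Lemma~\ref{lem:trunc}.

Below, the constants $C$ and the terms $o(\cdot)$ depend only on the widths of the target. In particular, they do not depend on $m$ or $\theta$. We may assume $\sum_l\kappa_l\le m\min\Psi_n$, so that $\kappa_l/m=o(n)$.

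\emph{Step 1: a lattice for each layer.} Take $k$ from Lemma~\ref{lem:trunc}. Apply Proposition~\ref{prop:layer} to the $l$-th system with $h=n-r_l$. As base field use $\bbF_{l-1}(\Lambda_l)$ if $l<L$, and $\bbF_{L-1}$ if $l=L$. We obtain lattices $B_l\subset\Gamma_l$, with $B_l\subset\Lambda_l$ for $l<L$. Set $\Lambda_L=B_L$.

Let $mt^l$ be the type of $B_l$, and let $m\Delta_l=[\Lambda_l:B_l]$. With $\Delta_0=|t^0|=0$, we have
\[
[\Gamma_l:B_l]=m\big(|t^l|-|t^{l-1}|+\Delta_{l-1}\big).
\]
For $l<L$, enlarging the base field raises the codimension by at most $\mu(\Lambda_l|\bbF_{l-1})\le\rho^2m$. So Proposition~\ref{prop:layer}(i) gives $[\Gamma_l:B_l]/m=o(1)$, and by induction $|t^l|=o(1)$. Part (ii) of that proposition therefore applies.

By Lemma~\ref{lem:moduli}(i),
\[
\mu(\Lambda_l|\bbF_{l-1})+\mu(B_l|\bbF_{l-1}(\Lambda_l))\le\mu(B_l|\bbF_{l-1})+\rho m\Delta_l,
\]
since the left side is the transcendence degree of the field generated by both lattices. Hence, for every $l$,
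\begin{equation}\label{eq:kl}
\frac{\kappa_l}m\ge(n-r_l)\big(|t^l|-|t^{l-1}|+\Delta_{l-1}\big)-\frac{\mu(B_l|\bbF_{l-1})}m-\rho\Delta_l+r_{l+1}S_k(t^l).
\end{equation}

\emph{Step 2: comparison with the last layer.} Put
\[
t=t^L,\qquad\Delta=\sum_{l<L}\Delta_l,\qquad\mathcal E=\sum_{l<L}\sum_{j\le\rho_l}|t_j^l-t_j| .
\]
Let $l\ge2$, and let $m\sigma$ be the type of $\Lambda_{l-1}$. The inclusions $B_{l-1}\subset\Lambda_{l-1}$ and $B_l\subset\Lambda_{l-1}\oplus O^{q_{l-1}}$ give $t_j^{l-1}-\Delta_{l-1}\le\sigma_j\le t_j^l$. Together with Lemma~\ref{lem:moduli}, this yields, for all $l$ and $j\le\rho_l$,
\begin{equation}\label{eq:compare}
t_j^l\le t_j+\Delta,\qquad\mu(B_l|\bbF_{l-1})/m\le\spr(t_{I_l})+C(\Delta+\mathcal E).
\end{equation}
Now sum \eqref{eq:kl} over $l$. The terms $n(|t^l|-|t^{l-1}|)$ add up to $n|t|$, and $|t^l|-|t^{l-1}|$ differs from $|t_{I_l}|$ by at most $\mathcal E$. Thus, for an integer constant $C_1\ge1$,
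\begin{equation}\label{eq:sum}
\sum_l\frac{\kappa_l}m\ge\Psi_{n,k}(t)+(n-C_1)\Delta-C_1\mathcal E+\sum_{l<L}r_{l+1}\big(S_k(t^l)-S_k(t_{\le l})\big).
\end{equation}

\emph{Step 3: the lower layers absorb the error.} For large $n$ we have $C_1\le k$ and $C_1t_j\le1$. Pass from $t_{\le l}$ to $t^l$ by first lowering coordinates and then raising the others. Lowering the $j$-th coordinate increases $S_k$ at rate at least $C_1$, because of the multi-index whose only nonzero entry is $\alpha_j=C_1$. Raising a coordinate decreases $S_k$ at rate at most $c_{k,\rho_l}=o(n)$. By \eqref{eq:compare}, no coordinate is raised by more than $\Delta$.

The last sum in \eqref{eq:sum} is therefore at least $C_1\mathcal E-o(n)\Delta$. For large $n$ we conclude that $\sum_l\kappa_l\ge m\Psi_{n,k}(t)$. Lemma~\ref{lem:trunc}(ii) gives \eqref{eq:goal}.
\end{proof}

\subsection{Tapered networks}

\begin{proof}[Proof of Theorem~\ref{thm:tapered}]
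Fix $l$ and write $h=h_l$, $M=r_{l+1}$ and $q=q_{l-1}=r_{l-1}$. By Proposition~\ref{prop:upper}(i), Lemma~\ref{lem:jets} and Proposition~\ref{prop:split}, it suffices to show $\kappa_l\ge mMh$. We assume $h\ge1$ and use the notation of the proof of Proposition~\ref{prop:split}.

Let $x_i\in O_m^q$ consist of the coefficients of $T_j$, $j\in I_l$, in $\iota\delta_i$. Since $\Gamma_l\supset0\oplus O^q$, the vector $x_i$ is part of a system of affine coordinates for $w_i$ over $\bbF_{l-1}$. For the $h$ neurons of the system, define $\tilde a_i\in O_m^M$ as follows.
\begin{itemize}
\item On $K_0$, let $\tilde a_i=a_i\tanh'(\beta_i)$.
\item On a cluster without leader, let $\tilde a_i=a_i$.
\item On $K_j$, take $a_i-\omega_ia_{i_j}/\omega_{i_j}$, and replace its $j'$-th entry, which is zero, by $\omega_i\beta_i$.
\end{itemize}
Equation \eqref{eq:moments} with $p=1$, together with \eqref{eq:system} for $|\alpha|=1$ on $K_0$ and on each $K_j$, gives
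\[
\sum_i\tilde a_ix_i^\top=0 .
\]

Given the $\beta_i$ and $\omega_i$, the $a_i$ can be recovered from the $\tilde a_i$. On $K_j$, this follows from
\[
\sum_{i\in K_j}(a_i-\omega_ia_{i_j}/\omega_{i_j})=(W^*_{l+1})_{\cdot j}-a_{i_j}/\omega_{i_j}.
\]
Moreover, the pairs in $O_m^2$ with a given product form a set of dimension at most $m$, as one sees by fixing the order of the first factor. Hence $\kappa_l\ge\cd((\tilde a_i,x_i)_i|\bbF_{l-1})$.

Let the columns of the $h\times q$ matrix with rows $x_i$ generate a submodule of colength $e$ in $O_m^h$. By Lemma~\ref{lem:moduli}(i), this matrix has codimension at least $qe-(h-1)e$. Given the matrix, the family $(\tilde a_i)_i$ has codimension at least $M(mh-e)$. Therefore
\[
\kappa_l\ge mMh+(q-h+1-M)e\ge mMh. \qedhere
\]
\end{proof}

\section{Conclusion}
For generic targets of any depth $L\ge2$, we determined the learning coefficient of sufficiently wide tanh networks and of tapered ones. For every nonconstant target, we showed that it grows like $n^{\rho/(\rho+1)}$. The integer $\rho$ is the transcendence degree of the field generated by the input and the target's neurons below the last hidden layer. It appears because redundant neurons carry all of these functions forward to the last hidden layer.

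The results do not cover everything. We have not estimated $\bar n$, and the exact value is open for intermediate widths, for general unequal widths and for nongeneric targets. We have not computed the multiplicity of the threshold, which governs the logarithmic factor in the volume. Other activations would need their own version of Lemma~\ref{lem:indep}.

\section*{Declaration on the use of AI}
This paper, including its proofs, was written by Claude (Anthropic). The proofs have not been independently verified.

\appendix
\section{Proof of independence across layers}\label{sec:indep}

We use two known results.
\begin{enumerate}[(A)]
\item \emph{Ax's theorem} \cite{Ax}. If analytic germs $\zeta_1,\dots,\zeta_p$ on $\C^d$ are $\Q$-linearly independent modulo constants, then
\[
\trdeg_\C\C(\zeta_1,\dots,\zeta_p,e^{\zeta_1},\dots,e^{\zeta_p})\ge p+\operatorname{rank}(\partial\zeta_i/\partial x_j).
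\]
\item \emph{Shallow independence} \cite[Proposition~2.3]{BGMP}. If the pairs $(v_i,b_i)\in(\R^s\setminus\{0\})\times\R$ are distinct up to sign, then $1$ and the functions $\tanh^{(p)}(v_i\cdot\xi+b_i)$ of $\xi\in\R^s$ are linearly independent.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
We argue by induction on $l$.

\emph{Proof of (i).} Let $\zeta'=(\zeta'_1,\dots,\zeta'_{s'})$ be a $\Q$-basis, modulo constants, of the span of the entries of $z_1,\dots,z_{l-1}$. It is empty if $l=1$, and lies in $\cK_{l-2}$ otherwise. By (ii) for layer $l-1$, no nonconstant affine combination of the entries of $y_{l-1}$ lies in $\cK_{l-2}$. Hence $(\zeta',\zeta)$ is $\Q$-independent modulo constants.

Adjoin a basis $\zeta''$ of the linear forms on $\R^d$, chosen so that this independence persists. By (A), these $s'+s+d$ functions and their exponentials generate a field of transcendence degree at least $s'+s+2d$. Now $\cK_{l-1}$ contains $\zeta',\zeta,\zeta''$ and is algebraic over $\C(x,e^{\zeta'})$. So the $s'+s+2d$ functions $x,e^{\zeta'},e^{\zeta},e^{\zeta''}$ are algebraically independent. This gives (i).

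\emph{Proof of (ii).} Choose a $\Z$-basis $\zeta_1,\dots,\zeta_s$, modulo constants, of the group generated by the given entries. Then $z_{l,i}=v_i\cdot\zeta+b_i$, with $v_i\in\Z^s\setminus\{0\}$ and $b_i\in\R$, and the pairs $(v_i,b_i)$ are distinct up to sign. Each $\tanh^{(p)}(z_{l,i})$ is a rational function of $e^{\zeta_1},\dots,e^{\zeta_s}$ with real coefficients. By (B), these rational functions and $1$ are linearly independent over $\R$, and hence over every extension of the coefficient field. By (i), the $e^{\zeta_j}$ are independent indeterminates over $\cK_{l-1}$, and (ii) follows.
\end{proof}

\end{document}
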